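\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}

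\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Multilevel Principal Component Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Principal component pursuit (PCP) splits a data matrix into a low-rank part and a sparse part by convex optimisation. The multilevel inexact augmented Lagrange multiplier method (ML-IALM) of Hovhannisyan, Panagakis, Parpas and Zafeiriou lowers the cost of PCP by computing each singular value decomposition on a coarse model. Their main theorem states that ML-IALM converges to an approximate solution. We give a short, self-contained proof which rests on one inequality and uses no dual solution. The proof needs fewer hypotheses and gives a stronger conclusion: the whole sequence converges, and its limit is an exact solution of PCP restricted to an explicit subspace. Error bounds follow directly. An example shows that these bounds are asymptotically sharp, and that the error estimate asserted at the end of the original proof needs to be corrected.
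\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) models a data matrix as the sum of a low-rank matrix and a sparse matrix of gross errors. Under suitable conditions both terms are recovered by a convex program, the \textit{principal component pursuit} (PCP) \cite{candes}. A standard solver is the inexact augmented Lagrange multiplier method (IALM) of Lin, Chen and Ma \cite{lcm}, whose cost is dominated by one singular value decomposition (SVD) per iteration. Hovhannisyan, Panagakis, Parpas and Zafeiriou \cite{hppz} proposed a multilevel variant, ML-IALM, in which a restriction operator reduces the number of columns before the SVD is taken. Their main theorem \cite[Theorem 5]{hppz} is the subject of this paper. It states that ML-IALM converges to an approximate solution of PCP if the penalty parameters $\mu_k$ are non-decreasing, $\sum\mu_k^{-1}=+\infty$ and $\sum\mu_k^{-2}<+\infty$.

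The only earlier argument for this theorem that we know of is the one in \cite{hppz}, which perturbs the primal-dual analysis of \cite{lcm}. It uses a saddle point, an auxiliary sequence of multipliers, a comparison of nuclear norms across levels and four lemmas, and it ends with a statement about a subsequence. The convergence theorems for alternating direction methods with varying penalties in \cite{lcm,lorenz} do not cover the coarse update for a general restriction operator.

We analyse ML-IALM instead as a subgradient method with step sizes $\mu_k^{-1}$. The ingredients are known. The boundedness of the multipliers and the use of monotonicity for two successive sparse iterates come from \cite{lcm}. The quasi-Fej\'er argument for square-summable step sizes is classical \cite{correa,bertsekas}, and Lin, Rosasco, Villa and Zhou \cite[Section 3.4]{lrvz} derived an inequality of the same type for Douglas--Rachford splitting. Exact penalisation of Lipschitz functions is in \cite[Proposition 2.4.3]{clarke}. Attouch, Czarnecki and Peypouquet \cite{acp} showed that proximal methods with a growing penalty minimise over the zero set of that penalty. Our observation is that the coarse update hides a penalty of this kind. The term which \cite{hppz} carries as an error becomes a square with the favourable sign once the iterates are compared with the right point. The contributions are the following:
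\begin{itemize}
\item In Section \ref{sec:ml} we prove the convergence theorem from one elementary lemma. We obtain convergence of the whole sequence to an exactly feasible point, and we identify the problem which this point solves (Theorem \ref{th:main}). Monotonicity of $\mu_k$ and three of the four assumptions of \cite{hppz} are not needed, and the fourth is weakened.
\item In Section \ref{sec:error} we express the error through the quantities used in \cite{hppz} (Corollary \ref{cor:error}).
\item The statement in \cite{hppz} does not quantify the word ``approximate'', but its proof ends by asserting an error $\epsilon+\delta$. In Section \ref{sec:examples} we show that this estimate is false with $\delta$ as defined there. Corollary \ref{cor:error} gives a corrected form.
\end{itemize}
The convergence proof is complete at the end of Section \ref{sec:ml}. The later sections serve only to compare the result with \cite{hppz}.

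\textit{Notation.} Bold capitals are matrices, and $\bX^{(k)}$ is the $k$-th iterate of $\bX$. We write $\langle\bX,\bW\rangle=\tr(\bX^\top\bW)$. The norms $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the Frobenius, spectral, nuclear and entrywise $\ell_1$ norms. Singular values $\sigma_i(\bX)$ are in decreasing order and are zero for $i>\rank(\bX)$. The pseudoinverse of $\bX$ is $\bX^\dagger$, and $\partial$ is the convex subdifferential.

\section{Principal Component Pursuit and Inexact ALM}

Given $\bD\in\mathbb{R}^{m\times n}$ and $\lambda>0$, the PCP problem is
\begin{equation}\label{eq:pcp}
\min_{\bL,\bS}\ f(\bL,\bS):=\|\bL\|_*+\lambda\|\bS\|_1\quad\text{s.t.}\quad \bL+\bS=\bD.
\end{equation}
We fix a solution $(\bL^\star,\bS^\star)$ and denote the optimal value by $f^\star$. An iteration of IALM minimises the augmented Lagrangian
\[
f(\bL,\bS)+\langle\bY,\bD-\bL-\bS\rangle+\frac{\mu_k}{2}\|\bD-\bL-\bS\|_F^2
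\]
over $\bL$, then over $\bS$, and then adds $\mu_k(\bD-\bL-\bS)$ to the multiplier $\bY$.

Both subproblems have the form $\min_{\bX}\tau\|\bX\|+\frac12\|\bX-\bW\|_F^2$. The minimiser is obtained by soft thresholding at level $\tau$, applied to the entries of $\bW$ for the $\ell_1$ norm and to its singular values for the nuclear norm \cite[Theorem 2.1]{cai}. We write the thresholding steps as minimisations, and use only the optimality condition $\bW-\bX\in\tau\,\partial\|\bX\|$.

\section{The Multilevel Algorithm}

\subsection{The Coarse Model}\label{sec:coarse}

Let $\bR\in\mathbb{R}^{n\times n_H}$, $n_H\le n$, be the restriction operator. A fine matrix $\bL$ is restricted to $\bL\bR$, and a coarse matrix $\bH\in\mathbb{R}^{m\times n_H}$ (written $\bL_H$ in \cite{hppz}) is lifted to $\bH\bR^\top$. The four assumptions of \cite{hppz} are:
\begin{enumerate}
\item[(A1)] $\bR$ has full column rank;
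\item[(A2)] $\rank(\bL^\star)\le n_H\le(m+1)/2$;
\item[(A3)] $\bL^\star=\bH^\star\bR^\top$ for some coarse matrix $\bH^\star$;
\item[(A4)] $\|\bR\|_2\le\|\bR\|_*\le1$.
\end{enumerate}
We keep only the following part of (A4), which is in force throughout.

\begin{assumption}\label{ass:R}
$\|\bR\|_2\le1$.
\end{assumption}

Let $\bP$ be the orthogonal projector onto the kernel of $\bI-\bR\bR^\top$. The problem that ML-IALM turns out to solve is
\begin{equation}\label{eq:restricted}
\bar f:=\min_{\bL,\bS}\ f(\bL,\bS)\quad\text{s.t.}\quad\bL+\bS=\bD,\quad\bL\bP=\bL.
\end{equation}
To write it in coarse variables, define
\[
\bC=(\bI-\bR^\top\bR)^{1/2},\qquad g(\bH)=\|\bH\|_*+\lambda\|\bD-\bH\bR^\top\|_1.
\]
The condition $\bH\bC=\bzero$ means $\bH\bR^\top\bR=\bH$, and $\bL\bP=\bL$ means $\bL\bR\bR^\top=\bL$. Lifting and restriction are therefore mutually inverse maps between these two subspaces. Neither map increases the nuclear norm, so both preserve it there. Hence the substitution $\bL=\bH\bR^\top$ turns (\ref{eq:restricted}) into
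\begin{equation}\label{eq:coarse}
\bar f=\min_{\bH}\ g(\bH)\quad\text{s.t.}\quad\bH\bC=\bzero.
\end{equation}
The minimum is attained because $g$ is continuous and $g(\bH)\ge\|\bH\|_*$.

\subsection{Multilevel IALM}\label{sec:ml}

Algorithm \ref{alg:ml} is \cite[Algorithm 4]{hppz}, written with $t_k=\mu_k^{-1}$. For $\bR=\bI$ it is IALM.

\begin{algorithm}[ht]
\caption{ML-IALM \cite{hppz}}\label{alg:ml}
\begin{algorithmic}[1]
\Require $\bD,\bS^{(0)},\bY^{(0)}\in\mathbb{R}^{m\times n}$; step sizes $t_k=\mu_k^{-1}>0$
\For{$k=0,1,2,\dots$}
\State $\bM^{(k)}\gets\bD-\bS^{(k)}+t_k\bY^{(k)}$
\State $\bH^{(k+1)}\gets\argmin_{\bH}\ t_k\|\bH\|_*+\frac12\|\bH-\bM^{(k)}\bR\|_F^2$
\State $\bL^{(k+1)}\gets\bH^{(k+1)}\bR^\top$
\State $\bS^{(k+1)}\gets\argmin_{\bS}\ t_k\lambda\|\bS\|_1+\frac12\|\bS-(\bD-\bL^{(k+1)}+t_k\bY^{(k)})\|_F^2$
\State $\bY^{(k+1)}\gets\bY^{(k)}+t_k^{-1}(\bD-\bL^{(k+1)}-\bS^{(k+1)})$
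\EndFor
\end{algorithmic}
\end{algorithm}

Steps 5 and 6 give
\begin{equation}\label{eq:Y}
\bY^{(k)}\in\lambda\,\partial\|\bS^{(k)}\|_1\qquad(k\ge1).
\end{equation}
In particular the entries of $\bY^{(k)}$ lie in $[-\lambda,\lambda]$. Thus the residual $\bE^{(k)}:=\bD-\bL^{(k)}-\bS^{(k)}$ satisfies
\begin{equation}\label{eq:E}
\bE^{(k+1)}=t_k(\bY^{(k+1)}-\bY^{(k)}),\qquad\|\bE^{(k+1)}\|_1\le2mn\lambda t_k\qquad(k\ge1).
\end{equation}
We measure progress towards a coarse matrix $\bH$ by
\[
d_k(\bH)=\tfrac12\|\bS^{(k)}-(\bD-\bH\bR^\top)\|_F^2 .
\]

\begin{lemma}\label{l:key}
For every $\bH\in\mathbb{R}^{m\times n_H}$ and $k\ge1$,
\begin{multline*}
t_k\bigl(g(\bH^{(k+1)})-g(\bH)\bigr)+\langle\bH^{(k+1)}\bC,(\bH^{(k+1)}-\bH)\bC\rangle\\
\le d_k(\bH)-d_{k+1}(\bH)+4mn\lambda^2t_k^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Put $\bS=\bD-\bH\bR^\top$ and abbreviate the superscript $(k+1)$ to $+$. The optimality condition of step 3 and the identity $\bH^+=\bL^+\bR+\bH^+\bC^2$ give
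\[
(\bM^{(k)}-\bL^+)\bR-\bH^+\bC^2\in t_k\,\partial\|\bH^+\|_* .
\]
By the subgradient inequality, and then by step 2 and (\ref{eq:E}),
\begin{align*}
&t_k(\|\bH^+\|_*-\|\bH\|_*)+\langle\bH^+\bC,(\bH^+-\bH)\bC\rangle\\
&\qquad\le\langle\bM^{(k)}-\bL^+,\ \bL^+-\bH\bR^\top\rangle\\
&\qquad=\langle(\bS^+-\bS^{(k)})+t_k\bY^+,\ (\bS-\bS^+)-\bE^+\rangle .
\end{align*}
The last product expands into four terms:
\begin{align*}
\langle\bS^+-\bS^{(k)},\bS-\bS^+\rangle&\le d_k(\bH)-d_{k+1}(\bH),\\
-\langle\bS^+-\bS^{(k)},\bE^+\rangle&=-t_k\langle\bS^+-\bS^{(k)},\bY^+-\bY^{(k)}\rangle\le0,\\
t_k\langle\bY^+,\bS-\bS^+\rangle&\le t_k\lambda(\|\bS\|_1-\|\bS^+\|_1),\\
-t_k\langle\bY^+,\bE^+\rangle&\le t_k\lambda\|\bE^+\|_1 .
\end{align*}
The first line is $2\langle\bA,\bB\rangle\le\|\bA+\bB\|_F^2-\|\bB\|_F^2$. The other three follow from (\ref{eq:Y}), by monotonicity of the subdifferential, the subgradient inequality and the bound on the entries of $\bY^+$, respectively. Add the four lines and use $\|\bS^+\|_1\ge\|\bD-\bL^+\|_1-\|\bE^+\|_1$. This gives the claim with the error term $2t_k\lambda\|\bE^+\|_1$, which is at most $4mn\lambda^2t_k^2$ by (\ref{eq:E}).
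\end{proof}

\begin{theorem}[Convergence of ML-IALM]\label{th:main}
Let Assumption \ref{ass:R} hold, and let $\sum_k\mu_k^{-1}=+\infty$ and $\sum_k\mu_k^{-2}<+\infty$. Then, from any starting point, the sequence $(\bL^{(k)},\bS^{(k)})$ of Algorithm \ref{alg:ml} converges to a solution $(\bar\bL,\bar\bS)$ of (\ref{eq:restricted}). The limit is an approximate solution of (\ref{eq:pcp}), in the sense that
\begin{equation}\label{eq:bound}
\bar\bL+\bar\bS=\bD,\qquad0\le f(\bar\bL,\bar\bS)-f^\star\le\lambda\|\bL^\star(\bI-\bP)\|_1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $g$ in the Frobenius norm, and put $a=1+\ell\|\bC^\dagger\|_2$. For any $\bH$, the matrix $\bH-\bH\bC\bC^\dagger$ is feasible for (\ref{eq:coarse}), so $\bar f\le g(\bH)+(a-1)\|\bH\bC\|_F$. In other words,
\[
\phi(\bH):=g(\bH)+a\|\bH\bC\|_F-\bar f\ \ge\ \|\bH\bC\|_F .
\]
Thus $\phi\ge0$, and the zeros of $\phi$ are exactly the solutions of (\ref{eq:coarse}).

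Let $\bH$ be any such zero. The inner product in Lemma \ref{l:key} is then $p^2$, where $p=\|\bH^{(k+1)}\bC\|_F$. Since $p^2\ge at_kp-a^2t_k^2/4$, the lemma gives, with $c=4mn\lambda^2+a^2/4$,
\begin{equation}\label{eq:fejer}
0\le t_k\,\phi(\bH^{(k+1)})\le d_k(\bH)-d_{k+1}(\bH)+c\,t_k^2\qquad(k\ge1).
\end{equation}
Summing, we find $\sum_kt_k\phi(\bH^{(k+1)})<+\infty$. As $\sum_kt_k=+\infty$, it follows that $\liminf_k\phi(\bH^{(k)})=0$. The function $\phi$ is continuous with bounded sublevel sets, so a subsequence of $\bH^{(k)}$ converges to a zero $\bar\bH$ of $\phi$. By (\ref{eq:E}) we have $\bE^{(k)}\to\bzero$, and therefore $d_k(\bar\bH)\to0$ along this subsequence.

By (\ref{eq:fejer}) with $\bH=\bar\bH$, the sequence $d_k(\bar\bH)+c\sum_{j\ge k}t_j^2$ is non-increasing. It tends to zero along a subsequence, so it tends to zero. Hence $\bS^{(k)}\to\bD-\bar\bH\bR^\top$ and $\bL^{(k)}=\bD-\bS^{(k)}-\bE^{(k)}\to\bar\bH\bR^\top$, and this pair of limits solves (\ref{eq:restricted}).

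Finally, $(\bL^\star\bP,\ \bS^\star+\bL^\star(\bI-\bP))$ is feasible for (\ref{eq:restricted}) and $\|\bL^\star\bP\|_*\le\|\bL^\star\|_*$. The triangle inequality gives (\ref{eq:bound}).
\end{proof}

Theorem \ref{th:main} contains \cite[Theorem 5]{hppz}. It also determines the limiting objective error exactly, as $\bar f-f^\star$. Any valid estimate of that error is therefore a bound on this number, which depends neither on the starting point nor on the penalties.

\subsection{The Approximation Error}\label{sec:error}

Under (A3), the error is described in \cite{hppz} through
\begin{align*}
\epsilon&=\sum_{i=1}^{n_H}\sigma_i(\bH^\star)\bigl(1-\sigma_{n_H-i+1}(\bR)\bigr),\\
\Delta_k&=\langle\bH^{(k)}(\bR^\top\bR-\bI),\bH^{(k)}-\bH^\star\rangle,\qquad\delta=\sup_k\Delta_k .
\end{align*}
The proof there asserts that accumulation points are $\delta$-feasible, and that the objective error along a subsequence is at most $\epsilon+\delta$ in the limit. Theorem \ref{th:main} gives exact feasibility. For the objective we now give two bounds. The first involves $\epsilon$ without $\delta$. The second has the original form, with $\delta$ replaced by a weighted mean of the numbers $\mu_k\Delta_{k+1}$:
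\[
\bar\delta=\liminf_{N\to\infty}\frac{\sum_{k=1}^N\Delta_{k+1}}{\sum_{k=1}^N\mu_k^{-1}} .
\]

\begin{corollary}\label{cor:error}
Let (A3) and the hypotheses of Theorem \ref{th:main} hold. Let $\rho$ be the largest singular value of $\bR$ that is less than $1$, with $\rho=0$ if there is none. Then
\begin{enumerate}
\item $\displaystyle f(\bar\bL,\bar\bS)\le f^\star+\lambda\sqrt{mn}\,\frac{\rho}{1-\rho}\,\epsilon$;
\item $f(\bar\bL,\bar\bS)\le f^\star+\epsilon+\bar\delta$, and $\bar\delta$ is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $q$ of the $n_H$ singular values of $\bR$ are less than $1$, and put $s=\sum_{i\le q}\sigma_i(\bH^\star)$. Then $\epsilon\ge(1-\rho)s$. The matrix $\bR^\top(\bI-\bP)$ has rank at most $q$ and spectral norm $\rho$, so
\[
\|\bL^\star(\bI-\bP)\|_1\le\sqrt{mn}\,\|\bH^\star\bR^\top(\bI-\bP)\|_*\le\sqrt{mn}\,\rho s .
\]
Part 1 now follows from (\ref{eq:bound}).

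For part 2 take $\bH=\bH^\star$ in Lemma \ref{l:key}, so that the inner product equals $-\Delta_{k+1}$. Sum over $1\le k\le N$ and divide by $T_N=\sum_{k=1}^Nt_k$. Since $g(\bH^{(k)})\ge f(\bL^{(k)},\bD-\bL^{(k)})\to\bar f$ and $T_N\to+\infty$, we obtain
\[
\bar f\le g(\bH^\star)+\bar\delta=f^\star+\|\bH^\star\|_*-\|\bL^\star\|_*+\bar\delta .
\]
The bound $\|\bH^\star\|_*-\|\bL^\star\|_*\le\epsilon$ is \cite[Theorem 4]{hppz}, and we include a proof. Positive semidefinite matrices $\bA,\bB$ of order $n_H$ satisfy the classical inequality $\tr(\bA\bB)\ge\sum_i\sigma_i(\bA)\sigma_{n_H-i+1}(\bB)$ \cite[Section 9.H]{moa}. Applied to the polar decompositions $\bH^\star=\bU\bA$ and $\bR=\bV\bB$, it gives
\[
\|\bL^\star\|_*\ge\tr(\bU^\top\bL^\star\bV)=\tr(\bA\bB)\ge\|\bH^\star\|_*-\epsilon .
\]

It remains to show that $\bar\delta<+\infty$. Subgradients of a norm are bounded, so step 3, (\ref{eq:Y}) and (\ref{eq:E}) give, for $k\ge2$,
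\begin{equation}\label{eq:contract}
\bH^{(k+1)}=\bM^{(k)}\bR+\mathcal{O}(t_k)=\bH^{(k)}\bR^\top\bR+\mathcal{O}(t_{k-1}+t_k).
\end{equation}
The matrix $\bR^\top\bR$ commutes with $\bC$ and has norm $\rho^2$ on the range of $\bC$. Hence $p_k=\|\bH^{(k)}\bC\|_F$ satisfies $p_{k+1}\le\rho^2p_k+\mathcal{O}(t_{k-1}+t_k)$, and summation yields $\sum_{k=1}^Np_{k+1}=\mathcal{O}(T_N)$. Since $\Delta_k\le p_k\|\bH^\star\bC\|_F$, the claim follows.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Constant Background}

We show that the estimate $\epsilon+\delta$ can fail, even under (A1)--(A4). Let $m=n\ge8$ and $\lambda=n^{-1/2}$. Let $\bu=n^{-1/2}(1,\dots,1)^\top$, let $\bv$ be a unit vector orthogonal to $\bu$, and set
\[
\bD=\bu\bu^\top,\qquad\bR=\tfrac12\,[\,\bu\ \ \bv\,],\qquad\mu_k=k+1 .
\]
Every feasible pair for (\ref{eq:pcp}) satisfies
\[
1=\langle\bD,\bL+\bS\rangle\le\|\bL\|_*+n^{-1}\|\bS\|_1\le f(\bL,\bS),
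\]
and the last inequality is strict unless $\bS=\bzero$. So the unique solution is $(\bD,\bzero)$, and $f^\star=1$. Assumptions (A1)--(A4) hold with $\bH^\star=[\,2\bu\ \ \bzero\,]$. We have $\epsilon=1$ and, whatever the iterates are,
\[
\Delta_k=\tfrac34\langle\bH^{(k)},\bH^\star-\bH^{(k)}\rangle\le\tfrac3{16}\|\bH^\star\|_F^2=\tfrac34 .
\]

On the other hand $\bP=\bzero$, so the iterates converge to $(\bzero,\bD)$. This can also be read off directly from (\ref{eq:contract}), since $\bR^\top\bR=\frac14\bI$. The limiting error is
\[
\lambda\|\bD\|_1-f^\star=\sqrt n-1>\tfrac74\ge\epsilon+\delta .
\]
The upper bounds on the error in (\ref{eq:bound}) and in part 1 of Corollary \ref{cor:error} both equal $\sqrt n$ here, so they are sharp as $n\to\infty$.

The discrepancy can be traced to the proof of \cite[Theorem 5]{hppz}. It uses the subgradient given by Lemma 1 of that paper without the summand $\mu_k\bH^{(k+1)}(\bR^\top\bR-\bI)$. This summand contributes $\mu_k\Delta_{k+1}$ to the objective estimate, which is the quantity averaged in $\bar\delta$.

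\subsection{Two Normalisations of the Restriction Operator}

If (A1) and (A4) hold as written and $n_H\ge2$, then $\|\bR\|_2<\|\bR\|_*\le1$. Hence $\bP=\bzero$, and the limit in Theorem \ref{th:main} is $(\bzero,\bD)$ for every data matrix. This is a statement about the limit under the hypotheses of the theorem. It does not concern the runs of fixed duration reported in \cite{hppz}.

Assumption \ref{ass:R} allows a better choice. Under (A1) we may replace $\bR$ by $\bR(\bR^\top\bR)^{-1/2}$, which has the same range and orthonormal columns. Then $\bP$ is the projector onto that range, and (A3) says that $\bL^\star\bP=\bL^\star$. By (\ref{eq:bound}), under (A3) ML-IALM with this operator converges to an exact solution of PCP.

\section{Conclusion}

The convergence of ML-IALM follows from one inequality of subgradient type, in which the coarse update appears as a quadratic penalty. For any restriction operator of spectral norm at most one, and any step sizes $\mu_k^{-1}$ that are square-summable but not summable, the iterates converge. Their limit solves PCP among the matrices $\bL$ that are left unchanged by restriction followed by lifting. This proves the theorem of \cite{hppz} under weaker hypotheses, corrects the error estimate in its proof, and shows how to normalise the restriction operator so that the error vanishes whenever the solution has a coarse representation.

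\begin{thebibliography}{99}

\bibitem{acp}
H.~Attouch, M.-O.~Czarnecki and J.~Peypouquet.
Prox-penalization and splitting methods for constrained variational problems.
\emph{SIAM Journal on Optimization}, 21:149--173, 2011.

\bibitem{bertsekas}
D.~P.~Bertsekas.
Incremental proximal methods for large scale convex optimization.
\emph{Mathematical Programming}, 129:163--195, 2011.

\bibitem{cai}
J.-F.~Cai, E.~J.~Cand\`es and Z.~Shen.
A singular value thresholding algorithm for matrix completion.
\emph{SIAM Journal on Optimization}, 20:1956--1982, 2010.

\bibitem{candes}
E.~J.~Cand\`es, X.~Li, Y.~Ma and J.~Wright.
Robust principal component analysis?
\emph{Journal of the ACM}, 58(3), Article 11, 2011.

\bibitem{clarke}
F.~H.~Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, 1983.

\bibitem{correa}
R.~Correa and C.~Lemar\'echal.
Convergence of some algorithms for convex minimization.
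\emph{Mathematical Programming}, 62:261--275, 1993.

\bibitem{hppz}
V.~Hovhannisyan, Y.~Panagakis, P.~Parpas and S.~Zafeiriou.
Fast multilevel algorithms for compressive principle component pursuit.
arXiv:2206.13369, 2022. All numbering and comments in the present paper refer to this version.

\bibitem{lrvz}
J.~Lin, L.~Rosasco, S.~Villa and D.-X.~Zhou.
Modified Fej\'er sequences and applications.
arXiv:1510.04641, 2015.

\bibitem{lcm}
Z.~Lin, M.~Chen and Y.~Ma.
The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices.
arXiv:1009.5055, 2010.

\bibitem{lorenz}
D.~A.~Lorenz and Q.~Tran-Dinh.
Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence.
arXiv:1801.03765, 2018.

\bibitem{moa}
A.~W.~Marshall, I.~Olkin and B.~C.~Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Second edition, Springer, 2011.

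\end{thebibliography}

\end{document}
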